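# Identification of No Self-Censoring Models on Arbitrary Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The no self-censoring model requires that the log-linear interaction among any set of missingness indicators not depend on the variables those indicators hide. Shpitser [21] gave an intuition for why the model is identified: it has exactly as many parameters as the observed data law.

That count makes no use of the log-linear form. It holds for every coordinate system, or *scale*, for the distribution of the indicators. Missingness at random, the permutation model and the discrete choice models all arise by imposing the same restriction on other scales. We ask which scales give identification.

We give a necessary and sufficient condition that involves only the scale. We also classify the hierarchical marginal log-linear scales completely: for $k\ge2$ variables, exactly $k+1$ are identified. The multivariate logistic scale fails already for two binary variables, and the sequential logistic scale for three. Finally, we show that the probit discrete choice model is not identified for any $k\ge3$, contrary to a statement in the literature. All our counterexamples are strictly positive laws.

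## 1 Introduction

When data is missing not at random, an analyst would like assumptions that determine the full data law without restricting the observed data law. Such models are called just-identified. The no self-censoring model [21, 18] is a leading example.

The model is specified through conditional odds ratios among missingness indicators. In applications it is often easier to think about each indicator marginally, or about each indicator given those earlier in time, or about the utility of a pattern of responses. Each view supplies one coordinate for every nonempty set $A$ of indicators. In each we may require that the coordinate for $A$ not depend on the variables in $A$. The resulting models all pass the parameter count in Section 8 of [21]. Which of them are identified?

We answer this with a general criterion (Theorem 1), a classification for marginal log-linear coordinates (Theorem 2), and a negative result for probit utilities (Theorem 3).

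Section 2 reviews marginal log-linear parameterizations, and Section 3 sets up notation and describes earlier work. Section 4 defines the models and proves the criterion. Section 5 treats estimation. Section 6 contains the classification, Section 7 the application to discrete choice models, and Section 8 our conclusions.

## 2 Marginal Log-Linear Parameterizations

Let $V=\{1,\dots,k\}$ with $k\ge2$. Let $\Delta$ be the set of strictly positive distributions $\pi=(\pi_A)_{A\subseteq V}$ of a random subset $M$ of $V$. In subscripts we abbreviate $\{1,2\}$ to $12$, and so on.

A *list of margins* is a sequence $(N_1,\dots,N_s)$ of nonempty subsets of $V$, with $N_s=V$, in which no set is contained in an earlier one. Let $N(A)$ be the first margin containing $A$. For $A\neq\emptyset$ define

$$\theta_A(\pi)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\log \pi\big(M\cap N(A)=B\big).\tag{1}$$

These are the hierarchical and complete parameterizations of Bergsma and Rudas [2], written in baseline coding. Each is a diffeomorphism from $\Delta$ onto an open set [2].

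The list $(V)$ gives the ordinary log-linear parameters. The list of all nonempty subsets in order of size gives the *multivariate logistic* parameters [7]. The list $(\{1\},\{1,2\},\dots,V)$ gives the *sequential logistic* parameters, which are the coefficients of saturated logistic regressions of each indicator on its predecessors.

## 3 Notation, and Earlier Work on Just-Identified Models

Let $\mathbf L=(L_1,\dots,L_k)$ take finitely many values. Let $R_i=1$ if $L_i$ is observed and $R_i=0$ otherwise, and put $M=\{i:R_i=0\}$. We call $p(\mathbf L)$ the full data law and $p(\mathbf L,\mathbf R)$ the joint law. Write $l_{-A}$ for the coordinates of $l$ outside $A$.

Let $\pi(l)$ be the law of $M$ given $\mathbf L=l$. We assume $\pi(l)\in\Delta$ whenever $p(l)>0$. Define the odds $x_A(\pi)=\pi_A/\pi_\emptyset$. The observed data law consists of $\nu(l)=p(l,M=\emptyset)$ and the tables

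$$q_A(l_{-A})=\sum_{l_A}\nu(l)\,x_A(\pi(l)),\qquad A\ne\emptyset.\tag{2}$$

All sums over values of $\mathbf L$ are restricted to the support of $\nu$.

Known just-identified models include missingness at random (MAR) [17, 6], the complete case missing value restriction [8], the permutation model [15], and no self-censoring [21, 18, 9]. Larger families have been built by recursion over variables or patterns [19, 4], and by convex optimization [1]. These works give sufficient conditions.

Complete results are available for graphs. Nabi, Bhattacharya and Shpitser [12] characterize the directed acyclic graph (DAG) models, with or without hidden variables, whose joint law is identified. Saki and Faghihi [20] show that the permutation model is the only DAG model that identifies the full data law and leaves the observed data law unrestricted. These theorems do not cover the models below, which in general are not defined by conditional independences.

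Anomalies in particular models for incomplete tables, including non-unique solutions, were reported in [11]; see also the caution in [18, Section 8]. The closest work to Section 7 is that of Tchetgen Tchetgen, Wang and Sun [22], who let the missingness pattern maximize a random utility. They develop the logit case in detail. They also state that the model is nonparametrically identified for any continuous error distribution (Sections 3.1 and 3.2 of the arXiv version). Theorem 3 refutes this general statement and does not affect their logit results.

We use two standard tools.

* **Theorems of the alternative** [13]. Let $D_e$ be finitely many vectors. No nontrivial nonnegative combination of them vanishes if and only if some $g$ has $\langle g,D_e\rangle>0$ for all $e$ (Gordan). No strictly positive combination vanishes if and only if some $g$ has $\langle g,D_e\rangle\ge0$ for all $e$, strictly for at least one (Stiemke).
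* **Brouwer degree** [5]. The degree of a proper $C^1$ map $\mathbb R^n\to\mathbb R^n$ is the sum of the signs of its Jacobian determinant over the preimage of any regular value. It is invariant under proper homotopies.

## 4 The No Self-Censoring Model on a Scale

A *scale* is a diffeomorphism $\theta=(\theta_A)_{A\ne\emptyset}$ from $\Delta$ onto an open subset of $\mathbb R^{2^k-1}$. The model $\mathcal M(\theta)$ consists of the joint laws, with $p(\mathbf L)$ unrestricted, for which there are functions $f_A$ with

$$\theta_A(\pi(l))=f_A(l_{-A})\qquad\text{for all }A\neq\emptyset\text{ and all } l \text{ with } p(l)>0.$$

If every variable has $d$ levels, the number of free parameters is

$$d^k-1+\sum_{A\ne\emptyset}d^{k-|A|}=(d+1)^k-1.\tag{3}$$

This is the dimension of the observed data law. It is the count of [21], and it does not depend on $\theta$. Familiar models appear as follows.

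| Coordinate $\theta_A$ | Model $\mathcal M(\theta)$ |
|---|---|
| (1) with the list $(V)$ | no self-censoring |
| $\log\pi_A$ | MAR |
| $\log x_A$ | complete case missing value, or logit discrete choice |
| $\pi(i\in M\mid M\cap\{1,\dots,i-1\}=A\setminus\{i\})$, where $i=\max A$ | permutation |

We call $\theta$ *identified* if, on all finite state spaces, two laws in $\mathcal M(\theta)$ with the same observed data law are equal.

Our criterion removes $\mathbf L$ from this definition. A *coupling* is a random pair $(\pi,\pi')$ of elements of $\Delta$ taking finitely many values. For any pair, put

$$\delta_A=x_A(\pi)-x_A(\pi'),\qquad S_A=(\theta_A(\pi),\theta_A(\pi')),\qquad S_{\supseteq A}=(S_B)_{B\supseteq A}.$$

A coupling is *balanced* if $E[\delta_A\mid S_{\supseteq A}]=0$ for every $A\ne\emptyset$.

The next lemma turns balanced couplings into counterexamples. It uses additive secret sharing [3], a relative of the parity constructions common in non-identification proofs such as those of [20].

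**Lemma 1** *Let $(\pi,\pi')$ be a balanced coupling with $S_V$ constant. There is a finite-valued $\mathbf L$, with law $\nu_0$, that determines the pair, and a constant $c$, such that*

$$p(l,M=A)=c\,\nu_0(l)\,x_A(\pi(l)),\qquad p'(l,M=A)=c\,\nu_0(l)\,x_A(\pi'(l))$$

*are laws in $\mathcal M(\theta)$ with the same observed data law. If every combination of values of the $S_B$ has positive probability, both laws are strictly positive.*

*Proof:* For $\emptyset\ne B\ne V$, identify the set of values of $S_B$ with a cyclic group. Given the pair, and independently over $B$, draw shares $(U_{B,j})_{j\notin B}$ uniformly subject to $\sum_jU_{B,j}=S_B$. Let $L_j$ collect all shares with second index $j$. Then $\mathbf L$ determines every $S_B$, and hence the pair.

If $B\supseteq A$, then $\mathbf L_{-A}$ contains every share of $S_B$. Thus $\mathbf L_{-A}$ determines $S_{\supseteq A}$, and both mechanisms satisfy the restrictions of the model.

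If $B\not\supseteq A$, then $\mathbf L_{-A}$ lacks at least one share of $S_B$. The shares it does contain are independent and uniform, whatever the pair. Hence $\mathbf L_{-A}$ is independent of the pair given $S_{\supseteq A}$, and

$$E[\delta_A\mid\mathbf L_{-A}]=E[\delta_A\mid S_{\supseteq A}]=0.$$

By (2) the observed tables agree. In particular one constant $c$ normalizes both laws. Under the last hypothesis every array of shares has positive probability. □

**Theorem 1** *For any scale $\theta$, the following are equivalent.*

*(a) $\theta$ is identified.*

*(b) Every balanced coupling has $\pi=\pi'$ almost surely.*

*(c) For every finite set of pairs with $\pi\ne\pi'$, there are real functions $g_A$ such that every pair in the set satisfies*

$$\sum_{A\ne\emptyset}g_A(S_{\supseteq A})\,\delta_A>0.$$

*Proof:* Suppose (b) fails. Since $S_V$ is part of every $S_{\supseteq A}$, conditioning on $S_V$ preserves balance. Condition on a value for which $\pi\ne\pi'$ has positive probability. Lemma 1 then shows that (a) fails.

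Suppose (b) holds, and take two laws in $\mathcal M(\theta)$ with the same observed data law. Draw $\mathbf L$ from their common complete case distribution, and form the coupling $(\pi(\mathbf L),\pi'(\mathbf L))$. By (2), $E[\delta_A\mid\mathbf L_{-A}]=0$. As $S_{\supseteq A}$ is a function of $\mathbf L_{-A}$, the coupling is balanced. So the mechanisms agree, and so do the full data laws $\nu(l)/\pi_\emptyset(l)$. This gives (a).

Finally, associate with a pair $e$ the vector $D_e$ whose entry indexed by $(A,s)$ is $\delta_A\,\mathbb 1\{S_{\supseteq A}=s\}$. A coupling is balanced exactly when $E[D_e]=0$, and $D_e=0$ when $\pi=\pi'$. Gordan's theorem gives the equivalence of (b) and (c). □

The two customary routes to identification, recursion and convexity, are special cases.

**Corollary 1** *A scale is identified if either (i) each $\theta_A$ is a function of $(x_B)_{B\subseteq A}$ that is strictly increasing in $x_A$, or (ii) $\sum_A(\theta_A(\pi)-\theta_A(\pi'))\delta_A>0$ whenever $\pi\neq\pi'$.*

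*Proof:* For (i), take a balanced coupling and suppose $\delta_B=0$ for all $B\subsetneq A$. Then the sign of $\delta_A$ is determined by $S_A$, so balance forces $\delta_A=0$. Induction gives (b). Condition (ii) is an instance of (c). □

Case (i) covers no self-censoring. Case (ii) covers MAR, where the sum equals $\mathrm{KL}(\pi\|\pi')/\pi_\emptyset+\mathrm{KL}(\pi'\|\pi)/\pi'_\emptyset$.

## 5 Estimation

Given $n$ independent observations, replace $\nu$ and $q_A$ in (2) by empirical frequencies and solve for the $f_A$. With $\hat\pi$ the fitted mechanism, estimate $E[b(\mathbf L)]$ by inverse probability weighting:

$$n^{-1}\sum_{j:\,M^j=\emptyset}b(l^j)/\hat\pi_\emptyset(l^j).$$

**Corollary 2** *Let $\theta$ be identified, and let the true law be a strictly positive element of $\mathcal M(\theta)$. Almost surely the equations have a unique solution for all large $n$, and the estimator converges to $E[b(\mathbf L)]$.*

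*Proof:* By (3), the map from strictly positive laws in $\mathcal M(\theta)$ to observed data laws is a continuous injection between manifolds of equal dimension. By invariance of domain its image is open and its inverse is continuous. Apply the strong law of large numbers. □

In the counterexamples below, two different full data laws produce the same observed data law. No estimator of $p(\mathbf L)$ is consistent throughout those models.

## 6 Classification of Marginal Log-Linear Scales

Every scale (1) gives a model containing all laws in which the indicators are independent given $\mathbf L$ and no $R_i$ depends on $L_i$. The scales differ only in how they add dependence among the indicators.

The multivariate logistic model satisfies $R_i\perp\!\!\!\perp L_i\mid\mathbf L_{-i}$, which is what the chain graph of [21] asserts under the regression interpretation [10]. The sequential logistic model lies inside the DAG model shown in [21] to have too many parameters, and it removes exactly the excess.

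We first treat the identified cases, then three small obstructions, and then show that every remaining list contains one of these obstructions.

**Lemma 2** *The scales with lists $(V)$ and $(V\setminus\{i\},V)$ are identified, and their models produce every strictly positive observed data law.*

*Proof:* The first case is known [21, 18]. There $x_A=e^{f_A(l_{-A})}c(l)$, where $c>0$ is determined by the $x_B$ with $B\subsetneq A$. So (2) can be solved uniquely for $f_A$, by induction on $|A|$.

For the second case let $i=k$. For $B\subseteq V\setminus\{k\}$ write $B^+=B\cup\{k\}$. We determine $x_B$ and $x_{B^+}$ together, by induction on $|B|$. When $B=\emptyset$, the odds $x_k=e^{f_k(l_{-k})}$ is determined by (2).

For $B\ne\emptyset$, the coordinates $\theta_B$ and $\theta_{B^+}$ are alternating sums over $C\subseteq B$ of $\log(x_C+x_{C^+})$ and $\log(x_{C^+}/x_C)$, respectively. The two restrictions therefore say that

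$$x_B+x_{B^+}=a(l_{-B})\,c(l),\qquad x_{B^+}/x_B=b(l_{-B^+})\,w(l),$$

where $c,w>0$ are already known and $a,b>0$ are free. Equation (2) for $B$ determines $a$ from $b$. Equation (2) for $B^+$ then becomes

$$q_{B^+}=\sum_{l_k}q_B\left(\frac{\sum_{l_B}\nu c}{\sum_{l_B}\nu c/(1+bw)}-1\right).$$

For each value of $l_{-B^+}$, the right side is continuous and strictly increasing in $b$, with range $(0,\infty)$. So there is exactly one solution. □

**Lemma 3** *For the list $(\{1\},\{2\},\{1,2\})$, the model contains two strictly positive laws on binary variables with the same observed data law and different full data laws.*

*Proof:* Write $\gamma=\theta_{12}$. Then $x_{12}=e^\gamma x_1x_2$ and

$$\theta_1=\log x_1+\log\frac{1+e^\gamma x_2}{1+x_2},\tag{4}$$

and symmetrically for $\theta_2$. This scale is onto $\mathbb R^3$, since any nondegenerate margins and any odds ratio determine a positive $2\times2$ table.

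Start from the law with $\gamma=0$ and

$$p(R_1=0\mid l)=u(l_2),\qquad p(R_2=0\mid l)=u(l_1),\qquad u(0)=0.1,\quad u(1)=0.9.$$

Let its complete case distribution give masses $\frac18,\frac38,\frac38,\frac18$ to $l=00,01,10,11$, and let $E$ denote expectation under that distribution. We vary $\gamma$ while holding fixed $\nu$ and the four numbers $E[x_1\mid l_2]$, $E[x_2\mid l_1]$.

For fixed $\gamma$, the Jacobian of these four numbers in the four values of $f_1,f_2$ is nonsingular. To see this, differentiate (4). A variation $(h_1,h_2)$ of $(f_1,f_2)$ changes $\log x_1$ by $(h_1-r_1h_2)/(1-r_1r_2)$. Here

$$r_1=\frac{e^\gamma x_2}{1+e^\gamma x_2}-\frac{x_2}{1+x_2},$$

$r_2$ is defined symmetrically, and $|r_1|,|r_2|<1$. If the variation is nonzero, we may assume its entry of largest absolute value is $h_1(l_2)>0$. Then $x_1$ has positive derivative in both cells with that $l_2$, and so does $E[x_1\mid l_2]$.

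By (4) we also have $|f_1(l_2)-\log E[x_1\mid l_2]|\le|\gamma|$, and similarly for $f_2$. The solution given by the implicit function theorem is thus bounded on bounded intervals of $\gamma$, and extends to all $\gamma\in\mathbb R$.

Along this curve the only entry of (2) that can change is proportional to $F(\gamma)=E[x_{12}]$. The fixed conditional means bound $x_1$ and $x_2$, so $F(\gamma)\to0$ as $\gamma\to-\infty$.

At $\gamma=0$, the odds $x_1$ depends only on $l_2$. Differentiating (4) and the constraint on $E[x_1\mid l_2]$ gives

$$\frac{d\log x_1}{d\gamma}=E[u(L_1)\mid l_2]-u(l_1),$$

and symmetrically for $x_2$. The conditional mean is $0.7$ for $l_2=0$ and $0.3$ for $l_2=1$. In the four cells, $d\log x_{12}/d\gamma$ therefore equals $2.2,\,1,\,1,\,-0.2$, while $x_{12}$ equals $\frac1{81},1,1,81$. Hence

$$8F'(0)=2.2/81+6-16.2<0.$$

By the intermediate value theorem, $F(\gamma)=F(0)$ for some $\gamma<0$. This gives a second law with the same observed data law.

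Suppose the two laws had the same $p(\mathbf L)$. The matrix $p(l_1,l_2)$ is nonsingular, being $\nu$ with rows and columns rescaled. The observed quantities $p(l_1,R_1=1)=\sum_{l_2}p(l)\,p(R_1=1\mid l_2)$ would then determine $f_1$, and likewise $f_2$. The two mechanisms would have the same margins and the same entry $\pi_\emptyset=\nu(l)/p(l)$. They would have the same $\gamma$, a contradiction. □

Numerically, the second law has odds ratio about $0.26$, and it moves $p(\mathbf L=11)$ from about $0.60$ to about $0.73$.

**Lemma 4** *The conclusion of Lemma 3 also holds for the lists $(\{1\},\{1,2,3\})$ and $(\{1\},\{1,2\},\{1,2,3\})$.*

*Proof:* Encode $B\subseteq\{2,3\}$ by its indicators $(y_2,y_3)$. For $\eta\in\mathbb R^3$ define a distribution $\tau[\eta]$ on these sets as follows.

* For the first list, $\tau[\eta]\propto\exp(\eta_2y_2+\eta_3y_3+\eta_{23}y_2y_3)$.
* For the second, $y_2$ has logit $\eta_2$, and $y_3$ given $y_2$ has logit $\eta_3+\eta_{23}y_2$.

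In both cases $\theta_1$ is the logit of $R_1=0$. The law of $M\setminus\{1\}$ is $\tau[\theta_2,\theta_3,\theta_{23}]$ given $R_1=1$, and $\tau[\theta_2+\theta_{12},\theta_3+\theta_{13},\theta_{23}+\theta_{123}]$ given $R_1=0$.

*A family of laws.* Under $p(l)$, let $L_1$ be a fair bit independent of $(L_2,L_3)$, and let $L_2,L_3$ be fair signs with correlation $1/2$. Put $u_0=0.01$, $u_1=0.9$, and $o(l_1)=(\operatorname{logit}u_{l_1},\operatorname{logit}u_{l_1},0)$. For $z\in\mathbb R^3$ let

$$\bar\tau(z)=\tfrac12\sum_{l_1}\tau[o(l_1)+z],\qquad \xi_B(z)=\bar\tau_B(z)/\bar\tau_\emptyset(z).$$

For $f=(\alpha(\pm1),\beta(\pm1),\gamma)\in\mathbb R^5$, set $z=(\alpha(l_3),\beta(l_2),\gamma)$ and define

$$\begin{aligned}p_f(l,M=B)&=\tfrac12\,p(l)\,\tau_B[o(l_1)],\\ p_f(l,M=B\cup\{1\})&=\tfrac12\,p(l)\,\tau_B[o(l_1)+z]\;\bar\tau_\emptyset(0)/\bar\tau_\emptyset(z).\end{aligned}\tag{5}$$

These positive arrays satisfy the restrictions of the model, and $p_0$ is a probability law. Summing the second line over $l_1$ gives $\frac12p(l_2,l_3)\bar\tau_\emptyset(0)\xi_B(z)$. So $p_f$ has the same observed tables as $p_0$, and in particular total mass one, whenever $\Psi(f)=\Psi(0)$. Here

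$$\Psi(f)=\big(\log E[\xi_2\mid L_3=\pm1],\ \log E[\xi_3\mid L_2=\pm1],\ \log E[\xi_{23}]\big)\in\mathbb R^5,$$

with expectations under $p(l)$.

*The Jacobian.* For any $u_0,u_1\in(0,1)$, the map $z\mapsto\bar\tau(z)$ is injective with nonsingular derivative. For the first list, the means of $(y_2,y_3,y_2y_3)$ form the gradient of an average of log-partition functions, whose Hessian is positive definite. For the second, the probabilities of $\{y_2=1\}$, $\{y_2=0,y_3=1\}$ and $\{y_2=y_3=1\}$ depend triangularly on $z$, with positive diagonal derivatives.

Let $J$ be the Jacobian of $(\log\xi_2,\log\xi_3,\log\xi_{23})$ at $z=0$. It is nonsingular, so by continuity the sign of $\det J$ does not depend on $(u_0,u_1)$.

For both lists, $\partial\log\tau_B/\partial z_i=y_i-u_{l_1}$ at $z=0$, for $i=2,3$. Hence $J_{2,2}=J_{3,3}=1-D$ and $J_{2,3}=J_{3,2}=-D$, where

$$D=\frac{\sum_j u_j^2(1-u_j)}{\sum_j u_j(1-u_j)}-\frac{\sum_j u_j(1-u_j)^2}{\sum_j(1-u_j)^2}.$$

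Split each function of a sign into its constant and linear parts, in both the argument and the value of $\Psi$. The derivative of $\Psi$ at $0$ acts on the constant parts by $J$. It acts on the linear parts by the upper left $2\times2$ block of $J$ with off-diagonal entries halved, because $E[L_2\mid L_3]=L_3/2$ and symmetrically. Therefore

$$\det\Psi'(0)=\det J\cdot\big((1-D)^2-D^2/4\big).\tag{6}$$

For our values $0.79<D<0.80$, so the last factor is negative.

*A second solution.* Let $\Psi_0$ be the same map with $u_0=u_1=1/2$, so that $o=0$ and $D=0$. It sends the parameters of a two-variable model, with list $(\{2,3\})$ or $(\{2\},\{2,3\})$, to the logarithms of its tables (2), up to additive constants. By Lemma 2 it is a bijection of $\mathbb R^5$. By invariance of domain it is a homeomorphism, so it is proper, and by (6) its degree is the sign of $\det J$.

Each $\log\tau_B[\eta]$ is Lipschitz in $\eta$, so $\Psi-\Psi_0$ is bounded. The linear homotopy between the two maps is therefore proper, and $\Psi$ has the same degree. If $0$ were the only solution of $\Psi(f)=\Psi(0)$, then (6) would give the opposite degree. So there is a solution $f\ne0$.

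Suppose $p_f(\mathbf L)=p_0(\mathbf L)$. By (5), $\bar\tau_\emptyset(z)$ does not depend on $(l_2,l_3)$. It is strictly decreasing in $z_2$ and in $z_3$, so $\alpha$ and $\beta$ are constant. Then $\Psi(f)=\Psi(0)$ says that $\bar\tau(z)=\bar\tau(0)$. Injectivity gives $f=0$, a contradiction. □

**Theorem 2** *A marginal log-linear scale on $k\ge2$ variables is identified if and only if its list is $(V)$, or $(V\setminus\{i\},V)$ for some $i$. These $k+1$ models produce every strictly positive observed data law. For any other list, the model contains two strictly positive laws on binary variables with the same observed data law and different full data laws.*

*Proof:* Lemma 2 gives the positive statements.

For $W\subseteq V$, restrict a list by intersecting its margins with $W$ and deleting sets that are empty or contained in earlier ones. The margin assigned to $A\subseteq W$ becomes $N(A)\cap W$.

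A counterexample for the restricted list extends to $V$: let all $L_j,R_j$ with $j\notin W$ be fair bits, independent of each other and of everything else. By (1), $\theta_A$ is then unchanged for $A\subseteq W$ and is zero otherwise. So it suffices to find a restriction covered by Lemma 3 or Lemma 4.

Suppose the list is not increasing under inclusion. Let $t$ be the first index with $N_{t-1}\not\subseteq N_t$. Choose $i\in N_{t-1}\setminus N_t$ and $j\in N_t\setminus N_{t-1}$. Then $N(\{i\})\subseteq N_{t-1}$ omits $j$, and $N(\{j\})=N_t$ omits $i$. The restriction to $\{i,j\}$ is the list of Lemma 3.

Suppose the list is increasing but is not one of the $k+1$ named. Then $N_1$ omits two indices. Restrict to these two and one element of $N_1$. Up to relabeling, the result is one of the lists of Lemma 4. □

The failures in Lemmas 3 and 4 occur at laws with conditionally independent indicators, which belong to every model in the theorem. Lemma 4 also needs very little missingness. In (5), replace the two factors $\frac12$ by $1-\epsilon$ and $\epsilon$, and subtract $(C,C,0)$ from $o(l_1)$ in the first line only. The map $\Psi$ is unchanged, and the probability of a complete case tends to one as $\epsilon\to0$ and $C\to\infty$.

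The independences $R_i\perp\!\!\!\perp L_i\mid\mathbf L_{-i}$ can be kept if association is measured differently. They hold on the log-mean linear scale of [16],

$$\theta_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\log\pi(M\cap B=\emptyset).$$

Möbius inversion gives

$$\sum_{B\subseteq C}(-1)^{|C\setminus B|}\log\sum_{A\subseteq B}x_A=(-1)^{|C|}\sum_{A\supseteq C}\theta_A\qquad(C\ne\emptyset).$$

The left sides therefore form a scale defining the same model, which is identified by Corollary 1(i).

## 7 Application to Discrete Choice Models

In the probit model of [22], the pattern $M$ maximizes $\mu_A+Z_A$ over $A\subseteq V$. The $Z_A$ are independent standard normal, $\mu_\emptyset=0$, and each $\mu_A$ is a function of $l_{-A}$. The map from utilities to choice probabilities is a diffeomorphism onto $\Delta$ [14], so this is the model $\mathcal M(\mu)$.

For $v\in\mathbb R^3$, let $\pi^T(v)$ have utility $T+v_i$ for the pattern $\{i\}$, $i=1,2,3$, and utility zero for all other patterns. Let $P_i(v)$ be the probability that $v_i+Z_i$ is the largest of the three numbers $v_j+Z_j$.

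**Lemma 5** *If $\sum_iv_i>\sum_iv'_i$, then for $i=1,2,3$, as $T\to\infty$,*

$$\pi^T_\emptyset(v)\,\big[x_i(\pi^T(v))-x_i(\pi^T(v'))\big]\to P_i(v).$$

*Proof:* Clearly $\pi_i^T(v)\to P_i(v)$, so it suffices to show that $\pi^T_\emptyset(v)/\pi^T_\emptyset(v')\to0$. This follows from

$$\log\pi^T_\emptyset(v)=-\tfrac38T^2-\tfrac14T\textstyle\sum_iv_i+O(\log T).$$

For the upper bound, a complete case requires $3Z_\emptyset-Z_1-Z_2-Z_3\ge3T+\sum_iv_i$, and the left side is normal with variance $12$. For the lower bound, restrict

$$\pi^T_\emptyset(v)=\int\phi(t)\,\Phi(t)^{2^k-4}\prod_{i=1}^3\Phi(t-T-v_i)\,dt$$

to $[3T/4,3T/4+1]$, and use $\Phi(-s)\ge s\phi(s)/(1+s^2)$ for $s>0$. □

**Theorem 3** *For every $k\ge3$, the probit discrete choice model contains two strictly positive laws on a finite state space with the same observed data law and different full data laws.*

*Proof:* For $H>0$, let $r$ and $r'$ be the values of $P_1/P_2$ at $(H,0,0)$ and $(H,0,H)$. We have

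$$P_2(H,0,0)\ge\tfrac12\Phi(-H/2)^2=e^{-H^2/4-O(\log H)},$$

$$P_2(H,0,H)\le\Pr(2Z_2-Z_1-Z_3\ge2H)\le e^{-H^2/3},\qquad P_1(H,0,H)\ge\tfrac13.$$

Thus $r'/r\to\infty$. Fix $H$ with $r'>36r$.

A *state* is a pair $\sigma=(a,h)$ with $a\in\{0,H\}$ and $h\in\{0,\pm2,\pm3\}$. A triple of states $(\sigma_1,\sigma_2,\sigma_3)$ gives vectors $\mathbf a,\mathbf h\in\mathbb R^3$ and the pair

$$\big(\pi^T(\mathbf a+\epsilon\mathbf h),\ \pi^T(\mathbf a-\epsilon\mathbf h)\big).$$

For $i\le3$, knowing $S_i$ is the same as knowing $\sigma_i$. All other $S_A$ are constant.

Choose $\epsilon>0$ small and then $T$ large. By Lemma 5 and continuity, every triple with $\sum_ih_i>0$ then has $\delta_1,\delta_2,\delta_3>0$, with each ratio $\delta_i/\delta_j$ within a factor $3/2$ of $P_i(\mathbf a)/P_j(\mathbf a)$.

We claim that some balanced coupling gives positive probability to every triple. If not, Stiemke's theorem gives functions $g_i$ and constants $c_A$ such that

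$$G=\sum_{i=1}^3g_i(\sigma_i)\delta_i+\sum_{A\ne\emptyset,\{1\},\{2\},\{3\}}c_A\delta_A$$

is nonnegative on all triples and positive on some.

Average $G$ over the reflection $\mathbf h\mapsto-\mathbf h$, which negates every $\delta_A$, and then over permutations of the three positions. Both properties are preserved. We may therefore assume that $G=\sum_ig(\sigma_i)\delta_i$ for a single function $g(a,h)$ that is odd in $h$.

Triples with $\mathbf h=(h,0,0)$ show that $g(a,h)\ge0$ for $h>0$. The following triples all have $\sum_ih_i=1$, and $G\ge0$ gives the stated inequalities.

| Triple | Inequality |
|---|---|
| $(a,2),(a,2),(a,-3)$ | $g(a,3)\le3g(a,2)$ |
| $(H,3),(0,-2),(0,0)$ | $g(0,2)\le2r\,g(H,3)$ |
| $(H,-2),(0,3),(H,0)$ | $g(H,2)\le2g(0,3)/r'$ |

Chaining them,

$$g(0,2)\le2r\,g(H,3)\le6r\,g(H,2)\le\frac{12r}{r'}g(0,3)\le\frac{36r}{r'}g(0,2).$$

Since $36r<r'$, every term is zero. So $G$ vanishes identically, a contradiction, and the claim follows.

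Lemma 1 now gives two strictly positive laws with the same observed data law. Their full data laws are $c\nu_0/\pi_\emptyset$ and $c\nu_0/\pi'_\emptyset$. These differ wherever $\mathbf h=(2,0,0)$. □

## 8 Conclusions

The restriction behind the no self-censoring model can be imposed on any scale, and it always yields the same number of parameters as the observed data law. The model is identified exactly when the scale admits no nontrivial balanced coupling. Among hierarchical marginal log-linear scales this leaves the original model and $k$ further just-identified models, which appear to be new. Replacing logit by probit errors in the discrete choice model destroys identification once $k\ge3$.

Our criterion concerns all finite state spaces at once. It does not decide identification for a fixed number of levels or within a parametric submodel. We have also not settled the probit model for $k=2$.
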